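# The Arithmetic Cost of Completeness in Norm-Bounded Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-bounded low-rank adaptation (NB-LoRA) uses a Gram matrix and a matrix inverse to parameterize the $m\times n$ matrices of rank at most $r$ with bounded singular values. We determine how much of this work is necessary. We consider programs in exact real arithmetic that have any number of parameters, output low-rank factors, and reach a dense subset of the feasible set. For $r\ge2$ and $32r\le m\le n$, the number of nonlinear operations needed for a Schatten $p$-norm bound has three regimes. It is $\Theta(rn)$ for $p=1$. For $1<p\le2$ one must also pay for an $r\times m$ by $m\times r$ matrix product. For $p>2$, and for positive bounds on the individual singular values, one must pay for an $r\times n$ by $n\times r$ product. The upper and lower bounds agree up to absolute constants and the gap between tensor rank and border rank. The inverse can be avoided: we give a complete parameterization of the singular-value bounds by a rational map of degree four. For $r\ge2$, $m,n\ge2r$ and positive bounds, no rational map of lower degree without real poles is complete.

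## 1 Introduction

Low-rank adaptation (Hu et al., 2022) fine-tunes a pretrained model by adding an update $W\in\mathbb R^{m\times n}$ of rank at most $r$ to a weight matrix. The update is kept in factored form,
$$W=B^\top MA,\qquad A\in\mathbb R^{r\times n},\quad M\in\mathbb R^{r\times r},\quad B\in\mathbb R^{r\times m}.\tag{1}$$

Wang, Dvijotham and Manchester (2025) introduced NB-LoRA to control the size of $W$ as well as its rank. They take $M=2S$ with $S=\operatorname{diag}(s)$, and obtain $A,B$ with $AA^\top+BB^\top=I$ from a Cayley transformation. Their main theorem states that this parameterization is *complete*: its image is exactly the set of matrices of rank at most $r$ with $\sigma_j(W)\le s_j$. Learning $s$ then gives Schatten norm bounds.

Evaluating the Cayley transformation takes a Gram matrix, an $r\times r$ inverse and a further matrix product. By comparison, the row normalization of DeLoRA (Bini et al., 2025) takes linear time, but does not fill the Frobenius ball that it certifies. We ask how cheap a complete parameterization can be. Our contributions are the following.

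- For $r\ge2$ and $32r\le m\le n$, we determine the cost of producing the factors (1) for every Schatten ball and for positive singular-value bounds, in terms of the complexity of matrix multiplication (Theorem 4.2). The answer changes at $p=1$ and at $p=2$. The lower bounds allow extra parameters, branching, and gates such as $\exp$ and ReLU, and they require only a dense image.
- In the same range of sizes, a matrix product is necessary for every unitarily invariant norm whose ball of singular values has an extreme point with $r$ nonzero entries (Theorem 4.3).
- We replace the Cayley transformation by a rational map of degree four, with the same free parameters and a single scalar denominator. For $r\ge2$, $m,n\ge2r$ and positive bounds, this degree is optimal among maps without real poles (Theorem 4.5).

## 2 Related Work

NB-LoRA extends the complete parameterization of 1-Lipschitz linear layers of Wang and Manchester (2023). Anil et al. (2019) avoid inverses by approximate orthonormalization, using the iteration of Björck and Bowie (1971). Xiao and Liu (2021) use one step of that iteration in an exact penalty function. Our constructions also use one such step, and add a scalar denominator that makes the bound hold everywhere. The rescaling of Prach and Lampert (2022) needs only a Gram matrix and reaches all semi-orthogonal matrices, but it is not differentiable there. Our nuclear-norm construction is a rescaling of a standard factorization identity (Srebro et al., 2004). Levin et al. (2025) study the optimization landscapes of parameterizations, which is a separate question from their cost.

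In algebraic complexity, several decision problems are known to be as hard as matrix multiplication (Bürgisser et al., 1991). Bürgisser (2004), with a method also found by Lickteig, bounds the approximative complexity of a polynomial by the cost of testing its graph. Chen (2026) shows that deterministic verification of real matrix products has the matrix multiplication exponent. Our Lemmas A.2 and A.4 follow this idea of extracting border rank by perturbation.

These results do not settle our question. A parameterization is never given a matrix to test, and it may choose whichever factorization is convenient. That freedom matters: it makes the nuclear norm cheap. The main step of our proof, Proposition B.1, gives conditions under which it does not help.

## 3 Motivating Analysis of Norm Constraints

**Analysis of Linear-Time Normalization.** The inequality $\|B^\top A\|_{S_1}\le\frac12(\|A\|_F^2+\|B\|_F^2)$ is tight for some factorization of every matrix. A sum of squares is therefore enough to enforce a nuclear-norm bound without losing any feasible matrix. DeLoRA's update term is an average of $r$ rank-one matrices of norm $\gamma$, so it too has nuclear norm at most $\gamma$. It misses the matrices with $r$ singular values equal to $\gamma/\sqrt r$, although their Frobenius norm is $\gamma$.

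**Analysis of Convexity.** A rank-$r$ matrix with invertible leading $r\times r$ block $C$ has the form
$$W=\begin{bmatrix}C&Y\\ Z^\top&Z^\top C^{-1}Y\end{bmatrix}=\begin{bmatrix}C\\ Z^\top\end{bmatrix}C^{-1}\begin{bmatrix}C&Y\end{bmatrix}.\tag{2}$$
Its nonzero squared singular values are the eigenvalues of
$$(I+C^{-1}GC^{-\top})(C^\top C+G'),\qquad G=YY^\top,\quad G'=ZZ^\top.\tag{3}$$

Take $C=I$. If $G'=0$, then $\|W\|_{S_p}^p=\operatorname{tr}(I+G)^{p/2}$, which is strictly convex in $G$ for $p>2$. If $G'=G$, it equals $\operatorname{tr}(I+G)^p$, which is strictly convex for $p>1$.

A supporting hyperplane meets a strictly convex set in one point. Given the norm bound, a *single* linear equation in $G$ therefore fixes the *entire* Gram matrix. We use this to turn a cheap parameterization into a cheap description of many matrices with the same Gram matrix. The curvature of such a set contains the matrix multiplication tensor. For $p\le2$ the argument has to move $Y$ and $Z$ together, so only the smaller dimension counts.

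## 4 The Cost of Completeness

### 4.1 Preliminaries and Problem Formulation

Let $r\le m\le n$. Unless stated otherwise, $S=\operatorname{diag}(s)$ with $s_1\ge\dots\ge s_r>0$. The feasible sets are
$$\mathbb W_S=\{W:\operatorname{rank}W\le r,\ \sigma_j(W)\le s_j\text{ for }j\le r\},\qquad \mathbb B_p=\{W:\operatorname{rank}W\le r,\ \|W\|_{S_p}\le1\}.$$
In particular $\mathbb B_\infty=\mathbb W_I$. We write $\mathbb O_S$ for the manifold of matrices whose nonzero singular values are exactly $s_1,\dots,s_r$.

*Definable* means definable, with real constants, in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ (van den Dries and Miller, 1996). Definable functions include the arithmetic operations, real powers, $\exp$, $\log$, $\max$, sign, and trigonometric functions on bounded intervals.

**Definition 4.1.** A *circuit* has an input $\theta\in\mathbb R^N$, with $N$ arbitrary, and gates $c_i=f_i(a_i,b_i)$ for $i=1,\dots,L$. Each $f_i$ is a definable function on a subset of $\mathbb R^2$, and $a_i,b_i$ are affine in $\theta,c_1,\dots,c_{i-1}$. A *run* is a vector $v=(\theta,c)$ satisfying all the gate equations. The outputs $A,M,B$ are affine in $v$, and $W(v)$ is given by (1).

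A *program* is a finite family of circuits. Its image is the set of all matrices $W(v)$, and its cost is the largest $L$. We write $\operatorname{cost}(\mathbb K)$ for the least cost of a program whose image is a dense subset of $\mathbb K$, or $\infty$ if there is none.

Affine operations are free, and the product (1) need not be formed. A finite computation tree gives a program with one circuit per leaf: each test becomes a gate defined only where the test has the required outcome. We ask only for density so as to include the softmax version of NB-LoRA, which omits some boundary points.

The *rank* of a real trilinear form is the least number of products of three linear forms that sum to it. Its *border rank* is the least $k$ such that it is a limit of forms of rank at most $k$. Let $\mathrm R(\nu)$ and $\underline{\mathrm R}(\nu)$ be the rank and border rank of multiplying an $r\times\nu$ matrix by a $\nu\times r$ matrix.

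### 4.2 Matching Upper and Lower Bounds

The following is our main result.

**Theorem 4.2.** *Let $r\ge2$ and $32r\le m\le n$. Then $\operatorname{cost}(\mathbb K)$ satisfies the following bounds, with absolute constants.*

| $\mathbb K$ | Lower bound | Upper bound |
|---|---|---|
| $\mathbb B_1$ | $\Omega(rn)$ | $O(rn)$ |
| $\mathbb B_p$, $1<p\le2$ | $\Omega(rn+\underline{\mathrm R}(m))$ | $O(rn+\mathrm R(m))$ |
| $\mathbb B_p$, $2<p\le\infty$ | $\Omega(\underline{\mathrm R}(n))$ | $O(\mathrm R(n))$ |
| $\mathbb W_S$ | $\Omega(\underline{\mathrm R}(n))$ | $O(\mathrm R(n))$ |

*Each upper bound is attained by a continuously differentiable map from a Euclidean space onto $\mathbb K$.*

The rank and border rank of matrix multiplication have the same exponent (Bürgisser et al., 1997, Ch. 15), so the table determines the exponent of the cost. For example, when $m=n=32r$, the cost is $\Theta(r^2)$ for $p=1$ and $r^{\omega+o(1)}$ for every $p>1$.

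The middle lower bound holds well beyond the Schatten family.

**Theorem 4.3.** *Let $r\ge2$ and $32r\le m\le n$, and let $\|\cdot\|$ be a unitarily invariant norm. Suppose that $\mathbb D=\{x\in\mathbb R^r:\|\operatorname{diag}(x)\oplus0\|\le1\}$ has an extreme point with no zero entry. Then*
$$\operatorname{cost}\{W:\operatorname{rank}W\le r,\ \|W\|\le1\}=\Omega(rn+\underline{\mathrm R}(m)).$$

Every strictly convex unitarily invariant norm satisfies this hypothesis.

**Remark 4.4.** These lower bounds are superlinear only to the extent that the border rank of matrix multiplication is, and we prove no new bound on that quantity. They concern explicit factors. They do not apply to layers evaluated implicitly, for instance as products of Householder reflections, or to parameterizations that cover only a smaller copy of the ball.

### 4.3 An Inverse-Free Parameterization of Optimal Degree

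Take $A$ and $B$ themselves as the free parameters, and set
$$\mathcal Q_S(A,B)=\frac{2B^\top\big[\Sigma\circ(2I-H)\big]A}{1+\|H-I\|_F^2},\qquad H=AA^\top+BB^\top,\qquad \Sigma_{ij}=s_{\max(i,j)},\tag{4}$$
where $\circ$ is the entrywise product. A *rational map of degree at most $k$* means a map $q/d$ on $\mathbb R^N$, where $q$ is a matrix of polynomials, $d$ is a polynomial without real zeros, and all these polynomials have degree at most $k$.

**Theorem 4.5.** *For all $s_1\ge\dots\ge s_r\ge0$, the degree-four map $\mathcal Q_S$ has image exactly $\mathbb W_S$. If $r\ge2$, $m\ge2r$ and $s_r>0$, then no rational map of degree at most three, in any number of variables, has as its image a dense subset of $\mathbb W_S$.*

**Comparison with the Cayley Transformation.** Written over the square of the determinant of the matrix it inverts, NB-LoRA has degree $4r$. The map (4) has degree four, and agrees with $2B^\top SA$ when $H=I$.

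By Theorem 4.2, NB-LoRA implemented with fast matrix multiplication has the optimal cost exponent for $p>2$, and also for $1<p\le2$ when $n=O(m)$. For the nuclear norm, the default in its experiments, completeness requires none of its matrix products. These are statements about expressiveness and arithmetic. We make no claim about the training behavior of (4).

## 5 Conclusion

For $r\ge2$ and $32r\le m\le n$, we have expressed the cost of complete factored parameterizations of Schatten balls in terms of matrix multiplication. The nuclear norm needs no Gram matrix. The range $1<p\le2$ needs one on the shorter side, and $p>2$ needs one on the longer side. For singular-value bounds, the Cayley transformation can be replaced by a rational map of optimal degree four. Our lower bounds leave open the case where $r$ is close to $m$.

## Appendix A. Key Technical Lemmas

Here "smooth" means $C^5$, and boxes are open. We use the following standard facts (van den Dries and Miller, 1996, Section 4).

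**(O1)** A definable function on $(0,1)$ has a limit in $[-\infty,\infty]$ at $0$. A definable family of nonempty sets has a definable selection.

**(O2)** A definable set is a finite union of cells, which are locally closed smooth submanifolds. A definable map on an open set is smooth on a dense open subset. Definable maps do not increase dimension, and $\dim(\overline X\setminus X)<\dim X$ for nonempty definable $X$. In particular, a definable set with empty interior is nowhere dense, and a nonempty definable set $X$ is a smooth manifold of dimension $\dim X$ near one of its points.

**(O3)** Let $\Omega$ be a box. Given a definable map on $\Omega\times(0,1)$ and a finite definable partition of that set, there are a box $\Omega'\subseteq\Omega$ and $t_0>0$ such that $\Omega'\times(0,t_0)$ lies in one part and the map is smooth there. This follows by taking the lowest band over an open cell in a cell decomposition.

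The *limit* of a definable family of nonempty sets $\mathcal X_t$ is
$$\mathcal X_0=\{x:\operatorname{dist}(x,\mathcal X_t)\to0\text{ as }t\to0\}.$$
It is definable and closed. By (O1), it contains every limit of points $x_k\in\mathcal X_{t_k}$ with $t_k\to0$. Hence, if $\mathcal X_0$ is nonempty, $\operatorname{dist}(y,\mathcal X_t)\to\operatorname{dist}(y,\mathcal X_0)$ for every $y$.

Call a definable function $u:\mathbb R^D\to\mathbb R$ *$k$-simple* if $D^3u(y)$ has border rank at most $k$ at every $y$ near which $u$ is $C^3$. By continuity, it suffices to check a dense set of such points. The first lemma rests on a familiar generic convergence argument; compare Loi (1998).

**Lemma A.1.** *Let $u_t$ be a definable family of $k$-simple functions that converges pointwise to a real-valued function $u$ as $t\to0$. Then $u$ is $k$-simple.*

*Proof.* Let $e$ be definable and $C^1$ on $\Omega\times(0,t_0)$, with $e(y,t)\to0$ for every $y$. We claim that $\partial e/\partial y_i\to0$ outside a nowhere dense set.

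By (O1), the exceptional set is the union over integers $j>1/t_0$ of the definable sets
$$\{y:\pm\,\partial e/\partial y_i(y,t)>1/j\text{ for all }t<1/j\}.$$
None of them contains a segment in the $i$th direction, since integrating along it would contradict $e\to0$. So each is nowhere dense, and by Baire's theorem their union has empty interior. The union is definable, hence nowhere dense. This proves the claim.

Given any box, use (O3) to shrink it so that $u_t$ and $u$ are smooth on it for small $t$. Apply the claim to $u_t-u$, then to its first derivatives, then to its second derivatives, shrinking the box each time. We obtain a point where $D^3u_t\to D^3u$. Border rank at most $k$ is a closed condition. ∎

Call a set *$L$-representable* if it has the form
$$\mathcal X=\{\pi(v):v\in\mathcal A,\ \alpha_i(v)\in\Gamma_i\text{ for }i=1,\dots,L\},$$
where $\mathcal A$ is a finite-dimensional affine space, $\pi$ and $\alpha_i$ are affine maps, and each $\Gamma_i\subset\mathbb R^3$ is definable of dimension at most two. The runs of a circuit form such a set, with $\Gamma_i$ the graph of $f_i$.

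**Lemma A.2.** *If $\mathcal X$ is nonempty and $L$-representable, then $u=\frac12\operatorname{dist}(\cdot,\mathcal X)^2$ is $6L$-simple.*

*Proof.* Suppose first that $\Gamma=\prod_i\Gamma_i$ is compact. With $\alpha=(\alpha_1,\dots,\alpha_L)$, put
$$Q_t(x,y)=\min_{v\in\mathcal A}\Big(\tfrac12|\pi(v)-y|^2+\tfrac1t|\alpha(v)-x|^2\Big),\qquad u_t(y)=\min_{x\in\Gamma}Q_t(x,y).$$
The function $Q_t$ is a weighted squared distance to an affine subspace, so it is a polynomial of degree at most two.

We have $u_t\le u$. Thus, for minimizers $(v_t,x_t)$, the points $(\pi(v_t),\alpha(v_t))$ are bounded and $\alpha(v_t)-x_t\to0$. Every accumulation point lies in the closed set $(\pi,\alpha)(\mathcal A)$ and has its second component in $\Gamma$. Its first component therefore lies in $\mathcal X$. This gives $u_t\to u$, and by Lemma A.1 it suffices to treat $u_t$ for fixed $t$.

Select a minimizer $x(y)$ definably. Near each point of a dense open set, $x(y)$ is smooth and each block $x_i(y)$ stays in one cell of $\Gamma_i$. Write $x_i=\phi_i(\xi_i)$ in a chart of that cell, so that $\xi_i$ has at most two coordinates. Let $\Phi(\xi,y)=Q_t(\phi(\xi),y)$. Then
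$$u_t(y)=\Phi(\xi(y),y),\qquad \partial_\xi\Phi(\xi(y),y)=0.$$

Along the curve $z(\tau)=(\xi(y+\tau h),y+\tau h)$, the chain rule gives
$$D^3u_t[h,h,h]=D^3\Phi[z',z',z']+3D^2\Phi[z',z'']+D\Phi[z'''].$$
The vectors $z''$ and $z'''$ have only $\xi$-components. So the last two terms vanish, by the stationarity condition and its derivative. This is an instance of Wigner's $2n+1$ rule.

Write $z'=(\dot\xi,h)$, which is linear in $h$. Since $Q_t$ is quadratic, the remaining term equals
$$3D^2Q_t\big[(D\phi[\dot\xi],h),(D^2\phi[\dot\xi,\dot\xi],0)\big]+\partial_xQ_t\big[D^3\phi[\dot\xi,\dot\xi,\dot\xi]\big].$$
This is a sum of terms, each a linear form in $h$ times a quadratic form in a single $\dot\xi_i$. Three squares span the quadratic forms in two variables. Collecting terms, $D^3u_t[h,h,h]$ is a sum of at most $3L$ products $\lambda^2\mu$ of linear forms. Each has border rank at most two, because
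$$\lambda^2\mu=\lim_{\epsilon\to0}\frac{(\lambda+\epsilon\mu)^3-\lambda^3}{3\epsilon}.$$

In general, replace each cell $E$ of each $\Gamma_i$ by the compact set
$$\{x\in\overline E:|x|\le1/t,\ \operatorname{dist}(x,\overline E\setminus E)\ge t\}.$$
The resulting sets $\mathcal X_t$ increase to $\mathcal X$ as $t\downarrow0$, and Lemma A.1 applies again. ∎

The next proof degenerates a subspace to a Borel-fixed one, a technique used for border rank by Landsberg and Michałek (2018).

**Lemma A.3.** *Let $r\ge2$, and let $\mathcal T\subseteq\mathbb R^{r\times\nu}$ be a subspace of codimension at most $r\nu/6$. The trilinear form $\operatorname{tr}(X^\top\Xi X')$, with $X,X'\in\mathcal T$ and $\Xi$ symmetric, has border rank at least $\underline{\mathrm R}(\nu)/32$.*

*Proof.* Let $k$ be this border rank. Let $\mathcal G$ be the set of subspaces of dimension $\dim\mathcal T$ on which the form has border rank at most $k$. It is closed in the Grassmannian. It is also invariant under left multiplication by $g\in GL_r$, since $\Xi\mapsto g^\top\Xi g$ is invertible.

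Apply $\operatorname{diag}(1,t,\dots,t^{r-1})$ to an echelon basis of $\mathcal T$, rescale the basis elements, and let $t\to0$. The limit is a subspace $V_1\times\dots\times V_r\in\mathcal G$, in which row $j$ ranges independently over $V_j\subseteq\mathbb R^\nu$. Among all such products in $\mathcal G$, take one that maximizes $\sum_j(\dim V_j)^2$.

Adding $t$ times row $j$ to row $i$ and letting $t\to\infty$ replaces $(V_i,V_j)$ by $(V_i+V_j,V_i\cap V_j)$. This increases the sum unless $V_i$ and $V_j$ are nested. After permuting rows, we may therefore assume $V_1\supseteq\dots\supseteq V_r$.

Put $\rho=\lceil r/4\rceil$. Then $2\rho\le r$ and $r-2\rho+1\ge r/3$. The codimensions of the $V_j$ sum to at most $r\nu/6$, so $\dim V_{2\rho}\ge\nu/2$.

Restrict $X$ to the first $\rho$ rows and $X'$ to the next $\rho$ rows, with all these rows in $V_{2\rho}$. Restrict $\Xi$ to the corresponding off-diagonal blocks. The result is the matrix multiplication tensor of format $(\rho,\dim V_{2\rho},\rho)$. By block multiplication, $4\cdot2\cdot4$ copies of it suffice for format $(r,\nu,r)$. ∎

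**Lemma A.4.** *Let $r\ge2$, and let $\mathcal X_0\subset\mathbb R^{r\times\nu}$ be the limit of a definable family of nonempty $L$-representable sets. Suppose that, for some open ball $U$, the set $\mathcal X_0\cap U$ has dimension at least $5r\nu/6$ and $XX^\top$ is constant on it. Then $192L\ge\underline{\mathrm R}(\nu)$.*

*Proof.* By Lemmas A.1 and A.2, the function $u=\frac12\operatorname{dist}(\cdot,\mathcal X_0)^2$ is $6L$-simple. Choose $X_*\in\mathcal X_0\cap U$ near which $\mathcal X_0$ is a smooth manifold of dimension at least $5r\nu/6$. Let $\mathcal T$ be its tangent space at $X_*$.

We recover the curvature from $u$ as in Ambrosio and Mantegazza (1998). Near $X_*$ the function $u$ is $C^3$, and its gradient vanishes on $\mathcal X_0$. Its Hessian at $X_*$ is the orthogonal projection onto $\mathcal T^\perp$.

Let $\Xi$ be symmetric, and let $c$ be a smooth curve in $\mathcal X_0$ with $c(0)=X_*$. Since $\operatorname{tr}(c^\top\Xi c)$ is constant, we have $\Xi X_*\in\mathcal T^\perp$ and, at time zero,
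$$\operatorname{tr}(c'^\top\Xi c')=-\langle c'',\Xi X_*\rangle.$$
Differentiating $\nabla u(c)=0$ twice gives
$$D^3u(X_*)[c',c',\Xi X_*]=-\langle c'',\Xi X_*\rangle.$$
By polarization, $\operatorname{tr}(X^\top\Xi X')=D^3u(X_*)[X,X',\Xi X_*]$ for $X,X'\in\mathcal T$. This form has border rank at most $6L$, and Lemma A.3 applies. ∎

The last lemma lets us hold quantities fixed even when they diverge as the output approaches the boundary of the feasible set.

**Lemma A.5.** *Let $\Omega\subset\mathbb R^d$ be a box and let $h:\Omega\times(0,1)\to\mathbb R^k$ be definable. For some $w_0\in\Omega$, the limit of the sets $\{w\in\Omega:h(w,t)=h(w_0,t)\}$ meets $\Omega$ in a set of dimension at least $d-k$.*

*Proof.* By (O3), there is a set $\Omega'\times(0,t_0)$ on which $h$ is smooth, $D_wh$ has constant rank $j\le k$, and one fixed $j\times j$ minor has the largest absolute value. Split $w=(w',w'')$, where $w''$ consists of the coordinates indexing the columns of that minor.

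For every $\dot w'$ there is a unique $\dot w''$ with $D_wh\,\dot w=0$. Cramer's rule gives $|\dot w''|_\infty\le|\dot w'|_1$.

Take a closed cube in $\Omega'$ with center $w_0$ and radius $\epsilon$. For $|z|_1<\epsilon$, integrate this vector field from $w_0$ for unit time, with $\dot w'=z$. The trajectory stays in the cube and in one level set of $h(\cdot,t)$, and it ends at a point with $w'=w_0'+z$. This holds for every $t<t_0$. By compactness, the limit set also has such a point in the cube. Its projection to $w'\in\mathbb R^{d-j}$ therefore has nonempty interior. ∎

## Appendix B. Proof of Theorems 4.2 and 4.3

We use the blocks $C,Y,Z$ of (2). The variables $G,G'$ range over symmetric $r\times r$ matrices. All the lower bounds follow from one statement.

**Proposition B.1.** *Let $r\ge2$ and $32r\le m\le n$. Let $\mathbb K\supseteq\mathbb O_S$ be a compact set of matrices of rank at most $r$.*

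*(a) We have $\operatorname{cost}(\mathbb K)\ge rn/2$.*

*(b) Let $\Psi(C,G,G')$ be smooth near $(S,0,0)$. Suppose that*
$$\Psi(C,YY^\top,ZZ^\top)\le\Psi(S,0,0)\tag{5}$$
*for all $W\in\mathbb K$ for which the left side is defined, with equality when $W\in\mathbb O_S$. Let $\beta\in\{0,1\}$, and suppose that $G\mapsto\Psi(S,G,\beta G)$ has a positive definite Hessian at $0$. Then $\operatorname{cost}(\mathbb K)$ is at least $\underline{\mathrm R}(n)/1152$ if $\beta=0$, and at least $\underline{\mathrm R}(m)/1152$ if $\beta=1$.*

*Proof.* Take a program of cost $L$ whose image is a dense subset of $\mathbb K$. Fix $0<\eta<\min(1,s_r)$. For (b), take $\eta$ so small that
$$G\mapsto\Psi(C,G+D_1,\beta G+D_2)\tag{6}$$
is defined and strictly convex on $\{\|G\|_F<\eta\}$ whenever $C-S$, $D_1$ and $D_2$ have Frobenius norm less than $\eta$.

*Step 1: selecting runs.* Let $\bar W=S\oplus0$ and $d=r(m+n-2r)$. The tangent vectors $K_1\bar W+\bar WK_2$ of $\mathbb O_S$, with $K_1,K_2$ skew-symmetric, have arbitrary off-diagonal blocks. So $W\mapsto(Y,Z)$ is a submersion from $\mathbb O_S$ to $\mathbb R^d$ at $\bar W$.

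Hence there are a box $\Omega\subset\mathbb R^d$ and a definable map $w\mapsto W_w\in\mathbb O_S$ such that $W_w$ has off-diagonal blocks $w$ and $\|W_w-\bar W\|_F<\eta$. The program has finitely many circuits. After shrinking $\Omega$, all $W_w$ lie in the closure of the image of one of them. By (O1), we can definably select runs $v(w,t)$ of this circuit with
$$\|W(v(w,t))-W_w\|_F<t.\tag{7}$$

Let $\zeta(v)$ consist of $M$ and the first $r$ columns of $A$ and of $B$. These are $3r^2$ affine functions of $v$. Once $\zeta$ is fixed, $C$ is constant and $Y,Z$ are affine in $v$.

*Step 2: proof of (a).* Fix $\zeta$ and all gate arguments at the values taken by some run. The runs with these values form an affine space. On it, $(Y,Z)$ is affine and bounded, hence constant. So $(Y,Z)$ is a definable function of at most $3r^2+2L$ numbers.

By (7), the closure of its range contains $\Omega$. Therefore $3r^2+2L\ge d$, which gives $2L\ge r(m+n)-5r^2\ge rn$.

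*Step 3: choosing a slice.* Define $\nu$, a block $X\in\mathbb R^{r\times\nu}$ and a function $\chi$ of $v$ as follows.

- If $\beta=0$, let $\nu=n-r$, $X=Y$ and $\chi=(\zeta,Z)$.
- If $\beta=1$, let $\nu=m-r$, $Y=[X\ \ \widehat X]$ and $\chi=\big(\zeta,\ \widehat X,\ Z-X,\ X(Z-X)^\top\big)$.

Fixing the components of $\chi$ in the order listed shows that each level set of $\chi$ in the ambient space of $v$ is an affine subspace on which $X$ is affine. Moreover,
$$YY^\top-XX^\top\ \text{ and }\ ZZ^\top-\beta XX^\top\ \text{ are functions of }\chi.\tag{8}$$

Let $h(w,t)$ be the value of $(\chi,XX^\top)$ at $v(w,t)$. In both cases it has at most $d-r\nu+5r^2$ components. Lemma A.5 gives a point $w_0$ and a set $\Omega_*\subseteq\Omega$ of limits of points in the level sets through $w_0$. Since $\nu\ge31r$,
$$\dim\Omega_*\ge r\nu-5r^2\ge5r\nu/6.$$

Give the blocks of $W_{w_0}$ the subscript $0$. Let $\psi$ be the function (6) with
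$$C=C_0,\qquad D_1=Y_0Y_0^\top-X_0X_0^\top,\qquad D_2=Z_0Z_0^\top-\beta X_0X_0^\top.$$
Here $\|C_0-S\|_F<\eta$ and $\|D_i\|_F<\eta^2$, so $\psi$ is strictly convex. Put $G_0=X_0X_0^\top$, $\Xi=\nabla\psi(G_0)$ and $v_t=v(w_0,t)$. Define
$$\mathcal X_t=\big\{X(v):v\text{ is a run},\ \chi(v)=\chi(v_t),\ \langle\Xi,X(v)X(v)^\top-X(v_t)X(v_t)^\top\rangle=0\big\}.$$

This is a definable family of nonempty sets. After diagonalizing $\Xi$, the last equation is affine in $r\nu$ squares of affine functions. So each $\mathcal X_t$ is $(L+r\nu)$-representable. Let $\mathcal X_0$ be the limit, and let $U=\{X:\|X\|_F<\eta\}$.

*Step 4: the slice is large.* Let $w\in\Omega_*$, and take $w_t\to w$ with $h(w_t,t)=h(w_0,t)$. The runs $v(w_t,t)$ satisfy the constraints defining $\mathcal X_t$. By (7), their off-diagonal blocks tend to $w$. So the $X$-block of $w$ lies in $\mathcal X_0\cap U$.

Passing to the limit also shows that $w$ and $w_0$ have the same $Z$ if $\beta=0$, and the same $\widehat X$ and $Z-X$ if $\beta=1$. Thus $w$ is determined by its $X$-block. It follows that $\dim(\mathcal X_0\cap U)\ge5r\nu/6$.

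*Step 5: the Gram matrix is constant.* Let $X\in\mathcal X_0\cap U$. Take runs $v'_t$ that satisfy the constraints defining $\mathcal X_t$ and have $X(v'_t)\to X$. Since $\chi(v'_t)=\chi(v_t)$, their blocks $C,Y,Z$ all converge, with $C\to C_0$. The matrix $C_0$ is invertible, so by (2) the matrices $W(v'_t)$ converge to a point of $\mathbb K$.

Now (5) and (8) give
$$\psi(XX^\top)\le\Psi(S,0,0)=\psi(G_0),$$
where the equality holds because $W_{w_0}\in\mathbb O_S$. The last constraint gives $\langle\nabla\psi(G_0),XX^\top-G_0\rangle=0$. Strict convexity forces $XX^\top=G_0$.

Lemma A.4 now yields $192(L+r\nu)\ge\underline{\mathrm R}(\nu)$. By (a), $r\nu\le2L$. Hence
$$576L\ge\underline{\mathrm R}(\nu)\ge\tfrac12\underline{\mathrm R}(\nu+r),$$
which proves (b). ∎

**Part I: lower bounds.** Every set in the two theorems contains some $\mathbb O_S$, so Proposition B.1(a) gives $\Omega(rn)$.

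Near $(S,0,0)$, the matrix (3) is a product of two positive definite matrices. Let $\sigma_1\ge\dots\ge\sigma_r$ be the square roots of its eigenvalues. By the holomorphic functional calculus, $\sum_jf_j(\sigma_j)$ is smooth there if the $f_j$ are analytic on $(0,\infty)$ and $f_i=f_j$ whenever $s_i=s_j$. We make three choices of $\Psi$ of this form.

*Singular-value bounds.* For $\mathbb W_S$, including $\mathbb B_\infty$, take $\Psi=\sum_j\sigma_j^4$ and $\beta=0$. Then (5) holds, and $\Psi(S,G,0)=\|S^2+G\|_F^2$ has a positive definite Hessian.

*Schatten norms with $2<p<\infty$.* Take $S=r^{-1/p}I$, $\Psi=\sum_j\sigma_j^p$ and $\beta=0$. Then (5) holds. The Hessian of $\Psi(S,G,0)=\operatorname{tr}(S^2+G)^{p/2}$ at $0$ is a positive multiple of $(p-2)\|G\|_F^2$.

*General norms.* Call a point of $\mathbb D$ *farthest* if it maximizes $|x|^2+\langle g,x\rangle$ over $\mathbb D$ for some $g$. A Euclidean ball containing all farthest points contains $\mathbb D$. A compact convex set is the intersection of the balls containing it, so $\mathbb D$ is the convex hull of the closure of its farthest points. Every extreme point lies in that closure.

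The hypothesis of Theorem 4.3 thus gives a farthest point $s$ with no zero entry. By symmetry we may assume $s_1\ge\dots\ge s_r>0$. Average its vector $g$ over the permutations that fix $s$. Then $s$ is still a maximizer, and $g_i=g_j$ whenever $s_i=s_j$. Comparing $s$ with its permutations gives $g_1\ge\dots\ge g_r$.

Take $\Psi=\sum_j(\sigma_j^2+g_j\sigma_j)$ and $\beta=1$, so that (5) holds. At $(S,G,G)$, the matrix (3) equals $(S^{-1}(S^2+G))^2$. Hence
$$\Psi(S,G,G)=\|T\|_F^2+\sum_jg_j\lambda_j(T),\qquad T=S+S^{-1/2}GS^{-1/2}.$$
The first term has a positive definite Hessian in $G$. The second is convex, being a multiple of the trace plus a nonnegative combination of sums of largest eigenvalues. This proves Theorem 4.3, which includes the case $1<p\le2$.

**Part II: upper bounds.** For a target $W_*\in\mathbb B_p$, write $W_*=U\Lambda V^\top$ for a singular value decomposition with $r$ columns. Choose $h_*\in[0,1]$ with $\|W_*\|_{S_p}=2h_*/(1+h_*^2)$, and put $\Lambda_*=\frac12(1+h_*^2)\Lambda$. Then $\|\Lambda_*\|_{S_p}=h_*$.

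*The case $p=1$.* Use
$$W=\frac{2B^\top A}{1+h^2},\qquad h=\tfrac12(\|A\|_F^2+\|B\|_F^2).$$
Then $\|W\|_{S_1}\le2h/(1+h^2)\le1$. The target is reached at $A=\Lambda_*^{1/2}V^\top$ and $B=\Lambda_*^{1/2}U^\top$. The cost is $O(rn)$.

*The case $1<p\le2$.* With $a_i$ the rows of $A$, use
$$W=\frac{B^\top(3I-BB^\top)A}{(1+\|BB^\top-I\|_F^2)(1+h^2)},\qquad h=\Big(\sum_i|a_i|^p\Big)^{1/p}.$$
The function $h^2$ is $C^1$. Concavity of $x^{p/2}$ gives
$$\|A\|_{S_p}^p=\operatorname{tr}(AA^\top)^{p/2}\le\sum_i\big((AA^\top)_{ii}\big)^{p/2}=h^p.$$
The squared singular values of $\frac12B^\top(3I-BB^\top)$ are
$$1-\tfrac34e^2+\tfrac14e^3\le(1+e^2)^2,$$
where $e$ ranges over the eigenvalues of $BB^\top-I$. So $\|W\|_{S_p}\le2h/(1+h^2)\le1$. The target is reached at $B=U^\top$ and $A=\Lambda_*V^\top$. Computing $M$ costs $\mathrm R(m)+O(rn)$.

*The remaining cases.* For $\mathbb W_S$ and $\mathbb B_\infty$, use (4), whose image is determined in Appendix C. For $2<p<\infty$, use (4) with
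$$s=\frac{2\tau}{1+|\tau|_p^2},\qquad \tau_k=\sum_{j\ge k}\theta_j^2,\qquad\theta\in\mathbb R^r.$$
This $C^1$ map has as its image all nonincreasing nonnegative vectors with $|s|_p\le1$. The cost is at most $2\mathrm R(n)+O(r^2)$, which is $O(\mathrm R(n))$ because $\mathrm R(n)\ge rn$. ∎

## Appendix C. Proof of Theorem 4.5

We show that (4) satisfies the bounds, that it is complete, and that no lower degree suffices.

**Part I.** Let $\epsilon=\|H-I\|_F$ and $s_{r+1}=0$. Let $F_k=[A_k\ \ B_k]$ consist of the first $k$ rows of $[A\ \ B]$, and put $H_k=F_kF_k^\top$. Then
$$(1+\epsilon^2)\,\mathcal Q_S(A,B)=\sum_{k=1}^r(s_k-s_{k+1})W_k,\qquad W_k=2B_k^\top(2I-H_k)A_k.$$

The matrix $W_k/2$ is an off-diagonal block of the symmetric matrix $F_k^\top(2I-H_k)F_k$. Each eigenvalue of the latter is $0$ or $1-(\lambda-1)^2$ for an eigenvalue $\lambda$ of $H_k$. All of them lie in $[-\epsilon^2,1]$. Subtracting the midpoint of this interval times the identity leaves the off-diagonal block unchanged, so $\|W_k\|_{S_\infty}\le1+\epsilon^2$.

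The terms with $k<j$ have their rows in the row space of $A_{j-1}$, so their sum has rank less than $j$. Consequently
$$\sigma_j(\mathcal Q_S(A,B))\le\sum_{k\ge j}(s_k-s_{k+1})=s_j.$$

**Part II.** Let $W=U\operatorname{diag}(\sigma)V^\top\in\mathbb W_S$, and choose angles with $s_j\sin2\alpha_j=\sigma_j$. Following the factorization of Wang et al. (2025), put $A=\operatorname{diag}(\cos\alpha_j)V^\top$ and $B=\operatorname{diag}(\sin\alpha_j)U^\top$. Then $H=I$ and $\mathcal Q_S(A,B)=2B^\top SA=W$.

**Part III.** Suppose that $q/d$ has degree at most three and that its image is a dense subset of $\mathbb W_S$. We may assume $d>0$, so $\deg d\le2$. The bound $\|q\|_{S_\infty}\le s_1d$ then gives $\deg q\le2$.

Homogenize $q$ and $d$ to quadratic forms. The bound persists, so $q$ is bounded, and hence constant, along lines parallel to $\ker d$. Passing to the quotient, we obtain a quadratic map $q$ on a Euclidean space with $d(x)=|x|^2$. By compactness and density, it maps the unit sphere onto $\mathbb W_S$.

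On $\mathbb W_S$ we have $\sum_{i\le2r}W_{ii}\le\sum_js_j$. The singular value decomposition shows that equality holds exactly when $W$ is supported on its leading $2r\times2r$ block, and that block is positive semidefinite with nonzero eigenvalues $s_1,\dots,s_r$. We identify such matrices with this block.

The unit maximizers of a quadratic form are the unit vectors of a subspace. Let $E$ be this subspace for $\sum_{i\le2r}q(x)_{ii}$. For $x\in E$, the matrix $q(x)$ is positive semidefinite with spectrum $|x|^2(s,0)$. Every such matrix with spectrum $(s,0)$ is the image of a unit vector in $E$.

For $0<\epsilon<s_1$, choose $F_1,F_2\in\mathbb R^{2r\times r}$ with
$$F_1^\top F_1=F_2^\top F_2=S,\qquad F_1^\top F_2=\epsilon e_1e_1^\top.$$
The prescribed Gram matrix is positive definite, so such a pair exists and $F=[F_1\ \ F_2]$ is invertible. Take unit vectors $x_1,x_2\in E$ with $q(x_i)=F_iF_i^\top$, and let $\rho=\langle x_1,x_2\rangle$. For suitable matrices $P_1,P_2,K$,
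$$q(x_1+tx_2)=F\begin{bmatrix}I+tP_1&tK^\top\\ tK&t^2I+tP_2\end{bmatrix}F^\top.$$

Positive semidefiniteness for all real $t$ forces $P_1=P_2=0$. The rank bound then forces $KK^\top=I$. Thus $q(x_1+tx_2)=(F_1+tF_2K)(F_1+tF_2K)^\top$. Multiplying the factors in the other order, we find that
$$T(t)=S+tJ+t^2K^\top SK,\qquad J=\epsilon(e_1\gamma^\top+\gamma e_1^\top),\qquad\gamma=K^\top e_1,$$
has eigenvalues $(1+2\rho t+t^2)s_j$.

Near $t=0$, the curve $T(t)/(1+2\rho t+t^2)$ has constant spectrum. Its derivative $J-2\rho S$ therefore vanishes in every entry $(i,j)$ with $s_i=s_j$. The entry $(2,2)$ gives $\rho=0$. The entries $(1,j)$ then give $\gamma_j=0$ whenever $s_j=s_1$.

Since $|\gamma|=1$, this is already a contradiction if all $s_j$ are equal. Otherwise, let $s'$ be the largest $s_j$ below $s_1$. As $K\gamma=e_1$,
$$\gamma^\top(K^\top SK-S)\gamma\ge s_1-s'.$$
Comparing the coefficients of $t^2$ in $\operatorname{tr}T(t)^2=(1+t^2)^2\operatorname{tr}S^2$ gives
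$$\|K^\top SK-S\|_F^2=\|J\|_F^2=2\epsilon^2.$$
Hence $s_1-s'\le\sqrt2\,\epsilon$, which is false for small $\epsilon$. ∎
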